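\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\XNLP}{\ensuremath{\mathsf{XNLP}}}
\newcommand{\Wone}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\KS}{\textsc{Kemeny Score}}
\newcommand{\OO}{\mathcal O}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathbf D}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rev}{rev}

\title{Blocking Size, Three Voters, and a Parameterized Dichotomy\\ for Kemeny Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
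\maketitle

\begin{abstract}
Every Kemeny ranking extends the unanimity order, which consists of the pairs on which all voters agree. De, Mittal, Dey and Misra compared several measures of how far this order is from a complete ranking. The smallest is the \emph{blocking size}, the largest number of candidates no two of which are ranked unanimously. We prove that \KS{} parameterized by blocking size is \XNLP-complete, and hence $\mathsf W[t]$-hard for all $t$, for every fixed number $n\ge3$ of voters. This strengthens the recent \NP-hardness theorem for three voters. We then classify, under a mild computability condition, all parameters of the unanimity order that do not increase when candidates are deleted. If $\FPT\ne\Wone$, such a parameter admits an \FPT{} algorithm exactly when it is unbounded on antichains and, for some fixed $h$, on disjoint unions of $h$ chains. The classification holds for every $n\ge3$ and also for Slater's rule. In the tractable cases, all optimal rankings can be listed with polynomial delay after \FPT{} preprocessing. Finally, unless $\XNLP\subseteq\FPT$, no algorithm for four voters is effectively subexponential in the maximum range or in the unanimity width.
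\end{abstract}

\section{Introduction}

Rank aggregation asks for one ranking of $m$ candidates that summarizes the rankings of $n$ voters. The Kemeny rule~\cite{Kemeny} charges a ranking one unit for each voter and each pair of candidates that the voter orders the other way, and it selects the rankings with the least total charge. Finding one is \NP-hard~\cite{BTT}. It was shown in 2026 that this is so even for three voters~\cite{Peters,Madarasi}, which answered a question from 2001~\cite{DKNS}.

Agreement among the voters helps. If every voter prefers $x$ to $y$, then so does every Kemeny ranking. These unanimous pairs form a partial order, the \emph{unanimity order}, and the remaining pairs form the \emph{disagreement graph}. In their work on finding many distinct Kemeny rankings, De, Mittal, Dey and Misra~\cite{DMDM} consider three parameters of this graph.
\begin{itemize}
\item \emph{Consensus distance}, its number of edges.
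\item \emph{Unanimity width} $w$, its pathwidth, studied earlier in~\cite{AFOW,AFLOW}.
\item \emph{Blocking size} $b$, the size of its largest clique. This is the width of the unanimity order.
\end{itemize}
The unanimity width is at most the consensus distance. It is also $\OO(r_{\max})$, where the maximum range $r_{\max}$ is the largest number of positions spanned by one candidate across the votes. In turn $b\le w+1$, and $b$ can be $2$ while $w$ is arbitrarily large. De et al.\ give fixed-parameter tractable (\FPT) algorithms for $w$ and $r_{\max}$. For the blocking size they give neither an algorithm nor a lower bound.

Their comparison raises two questions. Is small blocking size enough for an \FPT{} algorithm? And, among all the ways of measuring the unanimity order, which ones are enough? We answer the first question for every number of voters. We answer the second for all measures that are monotone under deleting candidates, subject to a mild computability condition.

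\subsection{Our Contributions}

\paragraph*{Hardness for Blocking Size} For every fixed $n\ge3$, \KS{} parameterized by blocking size is \XNLP-complete [Theorems~\ref{thm:three} and~\ref{thm:all}]. So it has no \FPT{} algorithm unless $\FPT=\mathsf W[t]$ for all $t$. The number three is best possible, since with one or two voters every vote is a Kemeny ranking. The problem remains \Wone-hard for three voters when the unanimity order is just a disjoint union of $b$ chains.

\paragraph*{A Dichotomy for Unanimity Parameters} Let $\DD_{h,t}$ be the partial order formed by $h$ mutually incomparable chains with $t$ elements each. If the unanimity order contains no copy of $\DD_{h,t}$, then $r$ distinct Kemeny rankings (or all, if there are fewer) can be found in time
\[
\big(((b+1)t)^b\,m^{h-1}+r\big)\cdot(mn)^{\OO(1)}
\]
[Theorem~\ref{thm:alg}]. Only the number of \emph{long} incomparable chains enters the exponent of $m$. This algorithm accounts for every tractable case. Assuming $\FPT\ne\Wone$, a monotone parameter $\kappa$ (Definition~\ref{def:param}) admits an \FPT{} algorithm if and only if
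\[
\sup_h\kappa(\DD_{h,1})=\infty\qquad\text{and}\qquad\sup_t\kappa(\DD_{h,t})=\infty\ \text{ for some }h
\]
[Theorem~\ref{thm:dichotomy}]. The criterion is the same for every fixed $n\ge3$ and for unrestricted $n$. It is also the same for all margin rules, a class that contains the rules of Kemeny and Slater; De et al.\ ask for theorems that cover classes of rules. It follows that there is an infinite hierarchy of tractable parameters more general than unanimity width, and that no tractable monotone parameter is the most general one [Corollary~\ref{cor:hierarchy}].

\paragraph*{Optimality for Range and Unanimity Width} The known algorithms for $r_{\max}$ and $w$ are single-exponential in the parameter~\cite{BFGNR,AFOW,DMDM}. Unless $\XNLP\subseteq\FPT$, their exponents cannot be divided by any computable, nondecreasing, unbounded function of the parameter, even for four voters [Theorem~\ref{thm:range}].

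\subsection{Related Work}

Dwork et al.~\cite{DKNS} proved \NP-hardness for every even $n\ge4$ by subdividing the arcs of a digraph (see also~\cite{BBD}). Our two constructions with four voters adapt this idea. Bachmeier et al.~\cite{Bachmeier} treated odd $n\ge7$.

The closest works are those of Peters~\cite{Peters} and Madarasi~\cite{Madarasi}, who independently settled $n=3$ by reductions from \textsc{Max Cut}. Both arrange the vertex gadgets in a row that one voter reverses. A light candidate for an edge is inserted at one endpoint by one voter, at the other endpoint by another, and at the midpoint by the reversing voter. Our three-voter reduction uses this scheme too. Their gadgets store one bit each and are pairwise incomparable, so the blocking size grows with the graph. We add three ingredients: a gadget that stores an integer of any size in five chains, a chain of edge candidates that produces a quadratic interaction between two such integers, and a way for two voters to take turns at reversing short parts of the row.

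Betzler et al.~\cite{BFGNR} gave \FPT{} algorithms for the score, the maximum range and the average Kendall-Tau distance. Karpinski and Schudy~\cite{KS} obtained subexponential dependence on the average distance. Arrighi et al.~\cite{AFOW,AFLOW} treated unanimity width. Dynamic programming over the ideals of a partial order is classical~\cite{SB}. What we add to it is the count of ideals in Lemma~\ref{lem:ideals}. For $h=2$, a count of this type also follows from a pathwidth bound of Dujmovi\'c, Joret and Wood~\cite{DJW}.

The class \XNLP{} is due to Elberfeld, Stockhusen and Tantau~\cite{EST} and was developed by Bodlaender et al.~\cite{BGNS}. We do not use the Exponential Time Hypothesis, which has recently been refuted (see~\cite{AfterETH}). Basing exponential lower bounds on parameterized assumptions instead, as in Theorem~\ref{thm:range}, is an established approach; see~\cite{Molter,pwETH}.

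\section{Preliminaries}

We write $[a,a']$ for the integers from $a$ to $a'$, and $z^+$ for $\max\{z,0\}$. The notation $\OO^*(\cdot)$ hides a polynomial in the input size whose degree does not depend on any parameter. Rankings are written from left to right, best candidate first.

A \emph{profile} $\Pi$ is a list of $n$ rankings, called votes, of a set $\CC$ of $m$ candidates. The \emph{margin} $\mu(x,y)$ is the number of votes with $x$ before $y$ minus the number with $y$ before $x$. We say that $x$ \emph{beats} $y$ if $\mu(x,y)>0$. The \emph{Kemeny score} of a ranking $\sigma$ is
\[
\sum_{x\text{ before }y\text{ in }\sigma}\frac{n-\mu(x,y)}2,
\]
and a \emph{Kemeny ranking} is one of minimum score.

\begin{definition}[\KS]
Given a profile $\Pi$ and an integer $K$, decide whether some ranking has Kemeny score at most $K$.
\end{definition}

\begin{definition}[Margin rule]
Let $\varphi:\mathbb N\to\mathbb N$ be nondecreasing, with $\varphi(0)=0<\varphi(1)$ and with $\varphi(z)$ computable in time polynomial in $z$. The margin rule of $\varphi$ selects the rankings $\sigma$ that minimize the \emph{cost} $\sum_{x\text{ before }y\text{ in }\sigma}\varphi(\mu(y,x)^+)$. Its \emph{score problem} asks whether the minimum cost is at most a given integer.
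\end{definition}

For $\varphi(z)=z$, cost and Kemeny score differ by a constant that depends only on $\Pi$, so this is the Kemeny rule. Slater's rule is the case $\varphi(z)=\min\{z,1\}$.

In the \emph{unanimity order} $U_\Pi$ we have $x\succ y$ if all votes place $x$ before $y$. A \emph{chain} is a set of pairwise comparable candidates, always listed best first. An \emph{ideal} is a set $I$ such that $x\succ y$ and $y\in I$ imply $x\in I$. Suborders and copies are always induced. In a \emph{disjoint union of chains}, members of different chains are incomparable. A mere partition into chains does not require this.

\begin{definition}[Monotone parameter]\label{def:param}
A monotone parameter is a computable, isomorphism-invariant map $\kappa$ from finite partial orders to $\mathbb N$ that does not increase on passing to a suborder. If $\sup_t\kappa(\DD_{h,t})$ is finite for every $h$, we also require it to be bounded by a computable function of $h$. The parameter of a profile $\Pi$ is $\kappa(U_\Pi)$.
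\end{definition}

The last requirement only serves the convention that parameterized reductions have computable parameter bounds.

A problem with parameter $k$ and input $X$ is in \XNLP{} if a nondeterministic algorithm solves it in time $f(k)|X|^{\OO(1)}$ and space $f(k)\log|X|$ for a computable $f$. Hardness refers to parameterized reductions that use space $\OO(f(k)+\log|X|)$. It implies $\mathsf W[t]$-hardness for all $t$~\cite[Lemma~2.2]{BGNS}.

\begin{definition}[\textsc{Chained Multicolored Clique}]
Given a graph whose vertices are partitioned into $\ell$ layers, with each layer partitioned into $k$ nonempty classes, decide whether one vertex can be chosen from each class so that any two chosen vertices in the same or in consecutive layers are adjacent.
\end{definition}

With parameter $k$ this problem is \XNLP-complete~\cite[Theorem~3.5]{BGNS}. Its case $\ell=1$ is the \Wone-hard \textsc{Multicolored Clique} problem~\cite{Cygan}.

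The next two facts are standard (see~\cite{BFGNR} and~\cite{Conitzer}). We include the proofs because we need them in this form.

\begin{lemma}\label{lem:pareto}
Under any margin rule, if $x\succ y$ and a ranking has $y$ before $x$, then exchanging $x$ and $y$ lowers its cost. Hence every optimal ranking extends $U_\Pi$.
\end{lemma}
\begin{proof}
The pair $\{x,y\}$ saves $\varphi(n)>0$. For each $z$ between them we have $\mu(z,x)\le\mu(z,y)$. So placing $x$ before $z$ costs no more than placing $y$ before $z$, and placing $z$ before $y$ costs no more than placing $z$ before $x$.
\end{proof}

Our reductions give each candidate $x$ a positive integer weight $\omega(x)$. The term of a pair $\{x,y\}$ in the Kemeny score is then multiplied by $\omega(x)\omega(y)$. The exchange in Lemma~\ref{lem:pareto} still lowers the score if $x$ and $y$ have equal weight. To \emph{expand} a weighted profile, replace each $x$ by $\omega(x)$ unweighted copies that are consecutive and in the same order in every vote.

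\begin{lemma}\label{lem:weights}
Expansion preserves the optimal Kemeny score. It turns a partition into $b$ chains into a partition into $b$ chains, and a disjoint union of $b$ chains into a disjoint union of $b$ chains.
\end{lemma}
\begin{proof}
Expanding a ranking preserves its score. Conversely, take a ranking of the copies and keep one copy of each candidate, chosen independently and uniformly. The expected weighted score of the result is the total score of the pairs of copies of different candidates. So some outcome has at most the original score. The statements about chains are immediate.
\end{proof}

\section{Parameters and Algorithms}

An order of width $b$ can have about $(m/b)^b$ ideals. We first show that a large exponent is always caused by many long incomparable chains.

\begin{lemma}\label{lem:ideals}
Let $h,t\ge1$. A partial order with $m$ elements, width $b$ and no copy of $\DD_{h,t}$ has at most $((b+1)t)^b\,m^{h-1}$ ideals.
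\end{lemma}
\begin{proof}
By Dilworth's theorem, partition the order into chains $C_1,\dots,C_b$, and let $C_i[a]$ be the $a$th member of $C_i$. An ideal $I$ is determined by the numbers $x_i=|I\cap C_i|$. Call $i$ \emph{long} if $|C_i\setminus I|\ge t$, and \emph{short} otherwise. The \emph{window} of a long index $i$ is $\{C_i[x_i+1],\dots,C_i[x_i+t]\}$.

For distinct long indices, draw an arc $j\to i$ if $y\succ y'$ for some $y$ in the window of $j$ and some $y'$ in the window of $i$. In that case $C_j[x_j+1]\succ C_i[x_i+t]$. Let $u$ be the least index with $C_j[x_j+1]\succ C_i[u]$. Then $u\le x_i+t$. Also $u>x_i$, because $I$ is an ideal that does not contain $C_j[x_j+1]$. Since $u$ depends only on $i$, $j$ and $x_j$, the value of $x_j$ leaves at most $t$ possibilities for $x_i$.

Choose one \emph{root} in each strongly connected component that no arc enters. No arc joins two roots, so their windows are mutually incomparable chains of size $t$. Hence there are at most $h-1$ roots. Every long index is reachable from a root, so the digraph has a spanning forest directed away from the roots.

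Now encode $I$ as follows. For each index, record that it is short, or that it is a root, or which other index is its parent. This gives at most $b+1$ options per index. For a root $i$, record $x_i\in[0,m-1]$. For a short index $i$, record $|C_i\setminus I|\in[0,t-1]$. For every other index, record which of the $t$ values allowed by its parent occurs. The record determines $I$, and the bound follows.
\end{proof}

We next combine this count with dynamic programming.

\begin{theorem}\label{thm:alg}
Fix a margin rule, and suppose $U_\Pi$ has $\iota$ ideals. After preprocessing in time $\OO^*(\iota)$, the minimum cost is known, and for any $K$ the rankings that extend $U_\Pi$ and cost at most $K$ can be listed with polynomial delay. In particular, $r$ distinct optimal rankings, or all if there are fewer, can be found in time $\OO^*(\iota+r)$. Moreover, $\iota\le1+m2^w$, and $\iota\le((b+1)t)^b\,m^{h-1}$ whenever $U_\Pi$ has no copy of $\DD_{h,t}$.
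\end{theorem}
\begin{proof}
Starting from $\emptyset$, generate the digraph on the ideals that has an arc from $I$ to each ideal $I\cup\{x\}$ with $x\notin I$. Give this arc length $\sum_{y\notin I\cup\{x\}}\varphi(\mu(y,x)^+)$. Paths from $\emptyset$ to $\CC$ correspond bijectively to rankings that extend $U_\Pi$, and length equals cost. Compute the distance from every ideal to $\CC$. By Lemma~\ref{lem:pareto}, the distance from $\emptyset$ is the minimum cost, and every optimal ranking is a path.

List paths by depth-first search, taking an arc only if the length so far, including that arc, plus the remaining distance is at most $K$. Every branch entered leads to an output and has depth $m$, so the delay is polynomial.

An ideal is determined by its antichain of lowest members, which is a clique of the disagreement graph. A graph of pathwidth $w$ is $w$-degenerate, so it has at most $m2^w$ nonempty cliques. This gives the first bound on $\iota$. The second is Lemma~\ref{lem:ideals}.
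\end{proof}

The algorithm does not need to know $h$, $t$, $b$ or $w$.

\section{Lower Bounds for Kemeny Rank Aggregation}

We begin by rewriting \textsc{Chained Multicolored Clique} as a maximization problem over integers. For $x,y\in[0,N]$ put
\[
\psi(x,y)=\sum_{t=1}^N\max\{-x,\;t-y\}.
\]
A function $F:[0,N]\to\mathbb Z$ is \emph{convex} if $F(i)-F(i-1)$ is nondecreasing in $i$.

\begin{lemma}\label{lem:numeric}
Given an instance of \textsc{Chained Multicolored Clique} with $k\ge2$, put $s=2k^2$. One can compute the following in logarithmic space, with all numbers polynomially bounded:
\begin{itemize}
\item integers $N$ and $\Phi^*$, and a sequence of variables divided into $\ell$ consecutive layers of at most $s$ variables each;
\item a set of pairs $uv$ of variables with $u<v$, called links, each within one layer or between consecutive layers, such that at most $3s$ links have their right end $v$ in any one layer;
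\item a convex function $F_v:[0,N]\to\mathbb Z$ for each variable $v$.
\end{itemize}
Over all assignments with $x_v\in[0,N]$, the maximum of
\[
\Phi(x)=2\sum_{\text{links }uv}\psi(x_u,x_v)-\sum_vF_v(x_v)
\]
is $\Phi^*$ for a yes-instance and at most $\Phi^*-1$ for a no-instance.
\end{lemma}
\begin{proof}
Number the vertices $1,\dots,D$ and use the standard Sidon code $g(a)=a+2Da^2$. For $a\ne a'$, the sum $g(a)+g(a')$ determines $a+a'<2D$ and $a^2+a'^2$, and hence $\{a,a'\}$. Put $B=2g(D)$.

For each class, create a variable in its layer whose \emph{list} consists of the codes of its vertices. For each two class variables $u,v$ in the same or in consecutive layers, create a further variable $z$ in the later of their layers. Its list consists of the numbers $B-g(a)-g(a')$ for the edges $aa'$ between the two classes. Add the equation $x_u+x_v+x_z=B$. The instance is a yes-instance exactly when the equations have a solution with every value in its list. A layer has at most $k+\binom k2+k^2\le s$ variables.

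Number the variables $1,\dots,\nu$, layer by layer. Add $vB$ to every member of the list of $v$, call the result $\Lambda_v$, and adjust the right-hand sides accordingly. Put $N=(\nu+1)B$. Values taken from the lists now satisfy $x_u\le x_v$ whenever $u<v$. The links are the pairs of variables that occur in a common equation. Each link belongs to exactly one equation. The three links of an equation have their right ends in the layer of its variable $z$, which gives the bound $3s$.

Let $x,y\in[0,N]$ and $\delta=y-x$. Then
\begin{equation}\label{eq:psi}
2\psi(x,y)=-2Nx+2\sum_{t=1}^N(t-\delta)^+\;\le\;-2Nx+2\sum_{t=\delta+1}^N(t-\delta)=-2Nx+(N-\delta)(N-\delta+1),
\end{equation}
with equality if $x\le y$. The right-hand side is $(y-x)^2$ plus an affine function with integer coefficients. For an equation $x_u+x_v+x_z=T$ we have the identity
\begin{multline*}
(x_u-x_v)^2+(x_u-x_z)^2+(x_v-x_z)^2\\
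=3(x_u^2+x_v^2+x_z^2)-2T(x_u+x_v+x_z)+T^2-(x_u+x_v+x_z-T)^2 .
\end{multline*}
Let $d_v\ge1$ be the number of equations containing $v$. Summing \eqref{eq:psi} over the links and collecting the affine terms gives integers $\lambda_v$ and $\Phi^*$ such that
\[
2\sum_{\text{links }uv}\psi(x_u,x_v)\le\Phi^*+\sum_v(3d_vx_v^2+\lambda_vx_v)-\sum_{\text{equations}}(x_u+x_v+x_z-T)^2,
\]
with equality when all values lie in their lists. Define $F_v(x)=3d_vx^2+\lambda_vx+\mathbf 1[x\notin\Lambda_v]$. Its second differences are at least $6d_v-2$, so it is convex. Now
\[
\Phi(x)\le\Phi^*-|\{v:x_v\notin\Lambda_v\}|-\sum_{\text{equations}}(x_u+x_v+x_z-T)^2,
\]
again with equality when all values lie in their lists. This proves the claim about the maximum. The construction uses only counting and arithmetic on polynomially bounded integers.
\end{proof}

We now turn the output of Lemma~\ref{lem:numeric} into three votes on weighted candidates. Heavy candidates will form a rigid frame. Each variable gets a chain that splits between two gaps of the frame, and the point of the split is its value. Each link gets a chain of $N$ probes, whose $t$th member chooses between two gaps and so realizes the $t$th term of $\psi$.

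\paragraph*{Cells.} There are $8s\ell$ cells, numbered from $1$. Layer $i$ consists of the cells $\LL_i=[8s(i-1)+1,\,8si]$. Assign the $a$th variable of layer $i$ to cell $8s(i-1)+4s+4a$, and from now on identify each variable with its cell. For every other cell $j$ put $F_j=0$. The \emph{middle} of a link $pq$ is the cell $c=(p+q)/2$. The variables occupy multiples of $4$ in the second halves of the layers. Therefore
\begin{equation}\label{eq:middle}
p+2\le c\le q-2,\qquad\text{and $c$ lies in the same layer as $q$.}
\end{equation}

\paragraph*{Candidates.} Put
\[
M=(4N\cdot\text{number of links})^2,\qquad L=MN+2\max_{j,i}|F_j(i)-F_j(i-1)|.
\]
Both numbers are even. Cell $j$ owns a sequence $A_j$ of $N$ candidates of weight $M$ and a sequence $R_j$ of $L$ candidates of weight $1$. Each link $pq$ owns a sequence $E_{pq}=(e_1,\dots,e_N)$ of \emph{probes} of weight $4$. All these candidates are \emph{light}. Let $S$ be their total weight, and put $W=14S^2$. Cell $j$ also owns three \emph{heavy} candidates $P_j,Q_j,Z_j$, of weights $W,W,2W$ respectively.

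\paragraph*{Votes.} Each vote is a concatenation of one segment per cell. The cells appear in the following orders, where $\rev$ reverses a layer and layers beyond $\ell$ are omitted:
\[
\begin{array}{ll}
\text{vote 1:}&\LL_1,\ \LL_2,\ \LL_3,\ \LL_4,\ \LL_5,\ \dots\\
\text{vote 2:}&\rev\LL_1,\ \rev\LL_3,\ \LL_2,\ \rev\LL_5,\ \LL_4,\ \dots\\
\text{vote 3:}&\rev\LL_2,\ \LL_1,\ \rev\LL_4,\ \LL_3,\ \dots
\end{array}
\]
The \emph{dissenter} of a layer is the vote that reverses it. The other one of votes 2 and 3 is its \emph{follower}. For cells $j<j'$, these orders satisfy the following rule.
\begin{quote}
$(*)$\quad A vote places $j'$ before $j$ exactly when it is the dissenter of the layer of $j'$, and $j$ lies in that layer or in the preceding one.
\end{quote}
The segment of cell $j$ depends on the role of the vote in the layer of $j$:
\[
\begin{array}{ll}
\text{vote 1:}&P_j\quad Z_j\quad(\text{probes of links with left end }j)\quad(A_j\text{ merged with }R_j)\quad Q_j\\
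\text{dissenter:}&A_j\quad P_j\quad(R_j\text{ merged with the probes of links with middle }j)\quad Q_j\quad Z_j\\
\text{follower:}&Q_j\quad R_j\quad Z_j\quad(\text{probes of links with right end }j)\quad A_j\quad P_j .
\end{array}
\]
In the first merge, the $i$th member of $A_j$ is preceded by exactly $L/2+F_j(i)-F_j(i-1)$ members of $R_j$. In the second, each probe $e_t$ is preceded by exactly $Mt/2$ members of $R_j$. These numbers lie in $[0,L]$ and are nondecreasing in $i$ and in $t$, the former by convexity. So we can and do list each sequence $A_j$, $R_j$, $E_{pq}$ in its own order in every vote. Probes of different links that share a place follow a fixed order of the links. By \eqref{eq:middle}, every probe occurs exactly once in each vote.

\paragraph*{Majorities.} By $(*)$, the candidates owned by a cell beat those owned by later cells. Within a cell, the three segments show that
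\begin{equation}\label{eq:cell}
P\text{ beats }R,Q,Z;\qquad R\text{ beats }Q,Z;\qquad Q\text{ beats }Z;\qquad Z\text{ beats }A;\qquad A\text{ beats }P,Q,
\end{equation}
always by two votes to one. On a member of $A_j$ and a member of $R_j$, the dissenter and the follower disagree, so vote 1 decides.

Table~\ref{tab:probe} compares a probe of $E_{pq}$ with the candidates owned by each cell. To verify it, take the dissenter and the follower of the layer of $q$, and apply $(*)$ and \eqref{eq:middle}. Vote 1 has the probe after the cells $j<p$ and before the cells $j>p$. The follower has it after all cells $j<q$. The dissenter has it before the cells $p\le j<c$ and after the cells $c<j\le q$. Finally, for $j>q$, the follower of the layer of $j$ has both $c$ and $q$, and hence the probe, before cell $j$.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
cell $j$&its candidates that beat $e_t$&reason\\\hline
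$j<p$&all&vote 1 and the follower agree\\
$j=p$&$P_p,\ Z_p$&vote 1 decides\\
$p<j<c$&none&only the follower is outvoted\\
$j=c$&$A_c,\ P_c$, the first $Mt/2$ members of $R_c$&the dissenter decides\\
$c<j<q$&all&only vote 1 is outvoted\\
$j=q$&$Q_q,\ R_q,\ Z_q$&the follower decides\\
$j>q$&none&vote 1 and one other vote agree\\\hline
\end{tabular}
\caption{The probe $e_t$ of a link $pq$ with middle $c$. For $p\le j\le q$, all margins are $\pm1$.}
\label{tab:probe}
\end{table}

We first check the structure of the unanimity order.

\begin{lemma}\label{lem:chains}
A partition of the candidates into $\OO(k^2)$ chains can be computed in logarithmic space. If $\ell=1$, the unanimity order is a disjoint union of $\OO(k^2)$ chains.
\end{lemma}
\begin{proof}
Call each of $\{P_j\}$, $\{Q_j\}$, $\{Z_j\}$, $A_j$, $R_j$ and $E_{pq}$ a \emph{basic chain}. Assign it to the layer of $j$, or of $q$ in the last case. A layer receives at most $40s+3s$ basic chains. In every vote, the members of a basic chain of layer $i$ lie in segments of layers $i-1$ and $i$. By $(*)$, they unanimously precede all basic chains of layers $i+3$ and later. Number the basic chains within each layer, and unite those that have the same number and the same layer modulo $3$. This gives at most $129s$ chains.

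Now let $\ell=1$. We show that members of different basic chains are incomparable. For candidates owned by different cells, votes 1 and 2 disagree. For candidates owned by one cell, see \eqref{eq:cell} and the sentence after it. A probe of $E_{pq}$ has margin $\pm1$ against the cells from $p$ to $q$, and votes 1 and 2 disagree on it against all other cells. Finally, suppose that votes 1 and 3 both place a probe of $E_{pq}$ before a probe of a different chain $E_{p'q'}$. Then $p\le p'$ and $q\le q'$, and one inequality is strict. So the middle of $pq$ is smaller than that of $p'q'$, and vote 2 orders the two probes the other way.
\end{proof}

We turn to the optimal rankings. Minimizing the weighted Kemeny score is the same as maximizing
\[
\val(\sigma)=\frac12\sum_{y\text{ before }y'\text{ in }\sigma}\omega(y)\omega(y')\mu(y,y').
\]
Moving $y$ to the right past $y'$ changes $\val$ by $\omega(y)\omega(y')\mu(y',y)$. A \emph{gap} is the space between two consecutive heavy candidates, or before the first, or after the last. Call a ranking \emph{regular} if the heavy candidates appear in the order $P_1Q_1Z_1P_2Q_2Z_2\cdots$ and
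\begin{itemize}
\item each member of $R_j$ is in the gap between $P_j$ and $Q_j$;
\item each member of $A_j$ is in the gap before $P_j$ or the gap after $Z_j$;
\item each member of $E_{pq}$ is in the gap after $Z_p$ or the gap after $Z_q$.
\end{itemize}

\begin{lemma}\label{lem:regular}
Every ranking that maximizes $\val$ is regular.
\end{lemma}
\begin{proof}
The stated order of the heavy candidates agrees with the majority on every heavy pair. Any other order loses at least $W^2$ on these pairs. There are at most $S$ cells, so the total heavy weight is at most $4WS$. The contribution of all other pairs therefore varies by at most $3\cdot4WS\cdot S+3S^2/2<W^2$. This forces the order of the heavy candidates.

For a light candidate $y$, define the \emph{height} of a gap as the sum of $\mu(H,y)\omega(H)/W$ over the heavy candidates $H$ before the gap. Heights are integers. The pairs formed by $y$ and the heavy candidates contribute a constant plus $\omega(y)W$ times the height of the gap containing $y$. The contribution of the light pairs varies by less than $W$. So $y$ must lie in one of its highest gaps.

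If cell $j$ owns $y$, the height rises through the earlier cells and falls through the later ones. By \eqref{eq:cell}, its steps across $P_j,Q_j,Z_j$ are $+1,-1,-2$ for $y\in R_j$, and $-1,-1,+2$ for $y\in A_j$. The highest gaps are thus the stated ones.

If $y\in E_{pq}$, use Table~\ref{tab:probe} and measure heights relative to the gap after $Z_p$. The height rises up to cell $p$, where it takes the values $-2,-1,-2,0$. It then falls by $4$ in each of the next $c-p-1\ge1$ cells. In cell $c$ its steps are $+1,-1,-2$, so it remains negative. It then rises by $4$ in each of $q-c-1=c-p-1$ cells. In cell $q$ it takes the values $-2,-3,-2,0$, and afterwards it falls. So the highest gaps are those after $Z_p$ and after $Z_q$.
\end{proof}

Let $\val'$ denote $\val$ without the pairs that consist of two probes.

\begin{lemma}\label{lem:value}
There is a number $V$, computable in logarithmic space, such that the maximum of $\val'$ over regular rankings is $V+2M\max_x\Phi(x)$.
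\end{lemma}
\begin{proof}
Take a regular ranking that maximizes $\val'$. Exchanging two members of $A_j$ preserves regularity and affects no pair of probes. They have equal weight, so by the exchange in Lemma~\ref{lem:pareto} each $A_j$ appears in its own order. Let $x_j$ be the number of its members before $P_j$.

The gap between $P_j$ and $Q_j$ contains exactly $R_j$, in its own order. The gap after $Z_j$ contains some probes of links with an end at $j$, the last $N-x_j$ members of $A_j$, and the first $x_{j+1}$ members of $A_{j+1}$ if that cell exists. Listing these three groups in this order agrees with the majority on all pairs in the gap that count towards $\val'$. This follows from Table~\ref{tab:probe}, since $p+1<c$ for every link. So the groups appear in this order. It therefore suffices to consider rankings of this shape. Every choice of $x$, together with an end for each probe, gives such a ranking and determines its value $\val'$.

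Let $\sigma_0$ be such a ranking with $x=0$ and all probes at their left ends. Put $V=\val'(\sigma_0)+2M\sum_jF_j(0)$. For now, keep all probes at their left ends. Raising $x_j$ from $i-1$ to $i$ moves the $i$th member of $A_j$ to the left, past the probes of the links with left end $j$ and past $Z_j,Q_j,R_j,P_j$. The changes in $\val'$ are as follows:
\begin{itemize}
\item each of these probes gives $-4M$;
\item the heavy candidates give $M(-2W+W+W)=0$;
\item with $\rho=L/2+F_j(i)-F_j(i-1)$, the chain $R_j$ gives $M\big((L-\rho)-\rho\big)=-2M\big(F_j(i)-F_j(i-1)\big)$.
\end{itemize}
Hence, with all probes at their left ends,
\begin{equation}\label{eq:left}
\val'=V-2M\sum_jF_j(x_j)-4MN\sum_{\text{links }pq}x_p .
\end{equation}

Now move the probe $e_t$ of $E_{pq}$ to its right end. Its two gaps have equal height, so the heavy candidates contribute nothing. We compute the other changes per unit of the probe's weight, using Table~\ref{tab:probe}. The light candidates of each cell strictly between $p$ and $c$ give $-(MN+L)$, and those of each cell strictly between $c$ and $q$ give $MN+L$. These terms cancel. The remaining terms are
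\[
\underbrace{-M(N-x_p)}_{A_p}+\underbrace{MN}_{A_c}+\underbrace{Mt-L}_{R_c}+\underbrace{(-Mx_q)}_{A_q}+\underbrace{L}_{R_q}=M(t+x_p-x_q).
\]
So the move replaces this probe's term $-4Mx_p$ in \eqref{eq:left} by $4M(t-x_q)$. The probes choose their ends independently, because $\val'$ ignores pairs of probes. For a given $x$, the best value is therefore
\[
V-2M\sum_jF_j(x_j)+4M\sum_{\text{links }pq}\psi(x_p,x_q)=V+2M\Phi(x).
\]
Finally, $V$ is a sum of polynomially many explicit, polynomially bounded terms.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:three}
\KS{} with three votes, parameterized by the blocking size, is \XNLP-complete. It is \Wone-hard even when the unanimity order is a disjoint union of chains.
\end{theorem}
\begin{proof}
The probes have total weight $\sqrt M$, so $|\val-\val'|\le3M/4$ for every ranking. By Lemmas~\ref{lem:numeric} and~\ref{lem:value}, a yes-instance gives a ranking with $\val\ge V+2M\Phi^*-3M/4$. For a no-instance, an optimal ranking is regular by Lemma~\ref{lem:regular}, so it has
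\[
\val\le V+2M(\Phi^*-1)+3M/4=V+2M\Phi^*-5M/4 .
\]
The threshold $V+2M\Phi^*-M$ separates the two cases, and it translates directly into a bound on the Kemeny score. All weights are polynomially bounded, so Lemma~\ref{lem:weights} gives an equivalent unweighted instance of polynomial size. The votes and the bound can be written out in logarithmic space. Lemma~\ref{lem:chains} bounds the blocking size by $\OO(k^2)$, which proves \XNLP-hardness. The case $\ell=1$ proves the second statement.

For membership, with any number of votes, guess a ranking that extends $U_\Pi$ one candidate at a time. This suffices by Lemma~\ref{lem:pareto}. Represent the ideal $I$ of placed candidates by its at most $b$ lowest members. A candidate belongs to $I$ exactly when it equals or unanimously precedes one of them. With this test we can check that the next candidate may be placed, add the score of its pairs with the unplaced candidates, and update the representation. This takes polynomial time and space $\OO(b\log(mn))$.
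\end{proof}

We next extend the result to more voters. The usual padding by a ranking and its reverse would make all candidates incomparable, so we need a version that preserves chains.

\begin{theorem}\label{thm:all}
For every fixed $n\ge4$, \KS{} with $n$ votes, parameterized by the blocking size, is \XNLP-complete, even when the unanimity order is a disjoint union of chains.
\end{theorem}
\begin{proof}
Membership was shown above. The hard instances $\Pi$ of Theorem~\ref{thm:three} come with a partition into chains $C_1,\dots,C_h$, where $h=\OO(k^2)$.

\emph{Adding two votes.} Given any profile with a partition into chains, add the votes $C_1C_2\cdots C_h$ and $C_h\cdots C_2C_1$, with each chain in its own order. The new unanimity order is the disjoint union of the chains, and margins between different chains do not change. All rankings that respect the chains receive the same additional score. By Lemma~\ref{lem:pareto}, the optimum rises by exactly this known amount. It thus remains to treat $n=4$.

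\emph{From three votes to four.} Consider the triples $\tau=(v,i,j)$, where $v$ is one of the three votes of $\Pi$ and $i\ne j$. For each, create a copy $x_\tau^+$ of every $x\in C_i$ and a copy $y_\tau^-$ of every $y\in C_j$. Call $(x_\tau^+,y_\tau^-)$ a \emph{test} if $v$ has $x$ before $y$. The copies have weight $1$. The original candidates have weight $H$, which is one more than the number of tests.

The \emph{block} of $x$ lists its copies with sign $-$, then $x$, then its copies with sign $+$. Let $X_i$ list the blocks of the members of $C_i$ in chain order. Let $Y_\tau$ list the copies created for $\tau$ in the order of $v$. Let $Y'_\tau$ list those with sign $+$ and then those with sign $-$, each in chain order. If $\tau_1,\dots,\tau_a$ are all the triples, the four votes are
\[
X_1\cdots X_h,\qquad X_h\cdots X_1,\qquad C_1\cdots C_h\,Y_{\tau_1}\cdots Y_{\tau_a},\qquad Y'_{\tau_a}\cdots Y'_{\tau_1}\,C_h\cdots C_1 .
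\]
The first two votes agree exactly on the pairs inside one $X_i$. The last two agree exactly on the pairs inside one $C_i$, the pairs of copies with the same triple and sign, and the tests. The members of a test lie in different lists $X_i$. So the unanimity order is a disjoint union of $h+6h(h-1)$ chains.

Two votes that disagree on a pair charge every ranking the same amount for it. The score of a ranking is therefore a known constant plus twice its \emph{penalty}. The penalty is the weight of the agreements of the first two votes that it violates, plus the same quantity for the last two. We claim that the minimum penalty is the optimal Kemeny score of $\Pi$.

Take a Kemeny ranking of $\Pi$ and replace each candidate by its block. Only tests are violated, one for each disagreement with a vote of $\Pi$. So the penalty equals the optimal score, and it is less than $H$. Conversely, a ranking of penalty less than $H$ respects every pair inside an $X_i$ that involves an original candidate. Its restriction $\sigma$ to the originals thus respects the chains. If a vote $v$ has $x\in C_i$ before $y\in C_j$ and $\sigma$ does not, then $i\ne j$, and for $\tau=(v,i,j)$ the ranking contains $y_\tau^-,y,x,x_\tau^+$ in this order. The corresponding test is violated. So the penalty is at least the score of $\sigma$, which proves the claim. Lemma~\ref{lem:weights} removes the weights, and all steps use logarithmic space.
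\end{proof}

The hard instances are unions of chains, and Theorem~\ref{thm:alg} applies as soon as such unions are excluded. Together they give the classification.

\begin{theorem}\label{thm:dichotomy}
Fix a margin rule, a monotone parameter $\kappa$ and an integer $n\ge3$.
\begin{enumerate}
\item[(a)] If $\sup_h\kappa(\DD_{h,1})<\infty$, the score problem with $n$ votes is \NP-hard on profiles whose parameter is bounded by a constant.
\item[(b)] If $\sup_t\kappa(\DD_{h,t})<\infty$ for every $h$, the score problem with $n$ votes is \Wone-hard with parameter $\kappa$.
\item[(c)] If neither condition holds, the score problem is \FPT{} with parameter $\kappa$, even for an unrestricted number of votes. After \FPT{} preprocessing, all optimal rankings can be listed with polynomial delay.
\end{enumerate}
Hence, if $\FPT\ne\Wone$, the problem is \FPT{} exactly in case (c).
\end{theorem}
\begin{proof}
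Call a profile \emph{uniform} if all nonzero margins of non-unanimous pairs have the same absolute value $\delta$. For rankings that extend the unanimity order of such a profile, the cost under $\varphi$ is $\varphi(\delta)/\delta$ times the cost under the Kemeny rule. By Lemma~\ref{lem:pareto}, it suffices in (a) and (b) to prove hardness of \KS{} on uniform profiles.

(a) Madarasi~\cite{Madarasi} proves that \KS{} is \NP-hard for three votes with every pair split $2:1$, and for four votes with every pair split $2:2$ or $3:1$. These profiles are uniform, and their unanimity order is the antichain $\DD_{m,1}$. Adding a ranking and its reverse preserves both properties and all margins. This covers every $n\ge3$.

(b) For odd $n$, start with the three-vote instances of Theorem~\ref{thm:three} whose unanimity order is a disjoint union of chains. For even $n$, start with the four-vote instances of Theorem~\ref{thm:all}. Every profile with three or four votes is uniform. Adding pairs of votes as in the proof of Theorem~\ref{thm:all} preserves the unanimity order and the margins of the non-unanimous pairs. So the problem is \Wone-hard on uniform profiles with $n$ votes whose unanimity order is a disjoint union of $h$ chains, with parameter $h$. Such an order is a suborder of $\DD_{h,m}$. Its value of $\kappa$ is thus at most $\sup_t\kappa(\DD_{h,t})$, which is bounded by a computable function of $h$.

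(c) Fix $h$ such that $\kappa(\DD_{h,t})$ is unbounded in $t$. Suppose $\kappa(U_\Pi)=k$. Let $b_k$ and $t_k$ be the least positive integers with $\kappa(\DD_{b_k,1})>k$ and $\kappa(\DD_{h,t_k})>k$. Both are computable from $k$. By monotonicity, $U_\Pi$ has width less than $b_k$ and contains no copy of $\DD_{h,t_k}$. Since $h$ does not depend on $k$, the preprocessing of Theorem~\ref{thm:alg} takes \FPT{} time.
\end{proof}

For example, the degeneracy of the disagreement graph falls under (c), with $h=2$. The sum of the blocking size, the dimension of the unanimity order and the clique-width of the disagreement graph falls under (b), since it is at most $h+4$ on $\DD_{h,t}$.

The tractable parameters can also be described explicitly. Let $\kappa_h(U)$ be the larger of two numbers: the width of $U$, and the greatest $t\ge0$ for which $U$ contains a copy of $\DD_{h,t}$.

\begin{corollary}\label{cor:hierarchy}
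A monotone parameter $\kappa$ falls under case (c) if and only if some $\kappa_h$ is bounded by a function of $\kappa$. No parameter in case (c) is bounded by a function of every other parameter in case (c).
\end{corollary}
\begin{proof}
The proof of (c) bounds some $\kappa_h$ by a function of $\kappa$. Conversely, $\kappa_h$ is unbounded on antichains and on the orders $\DD_{h,t}$, so any $\kappa$ that bounds it is unbounded on both families too. In particular, every $\kappa_h$ falls under (c). Finally, let $\kappa$ be unbounded on the orders $\DD_{h,t}$ for some fixed $h$. Since $\kappa_{h+1}(\DD_{h,t})=h$ for all $t\ge1$, no function of $\kappa_{h+1}$ bounds $\kappa$.
\end{proof}

Our final result concerns the running time for the two tractable parameters $r_{\max}$ and $w$.

\begin{theorem}\label{thm:range}
Let $z$ denote either the maximum range or the unanimity width. Let $\eta:\mathbb N\to\mathbb N_{\ge1}$ be computable, nondecreasing and unbounded. If \KS{} with four votes can be solved in time $\OO^*(2^{z/\eta(z)})$, then $\XNLP\subseteq\FPT$, and in particular $\FPT=\Wone$.
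\end{theorem}
\begin{proof}
Consider \textsc{Independent Set} on a graph $G$ with $\nu$ vertices, given with a path decomposition of width $p\ge1$. This problem is \XNLP-complete with parameter $k=\lceil p/\log\nu\rceil$~\cite[Section~4.2]{BGNS}. We reduce it in polynomial time to four votes with $z=\OO(p)$, so that $z\le\gamma k\log\nu$ for a constant $\gamma$. This suffices: either $\eta(z)\ge\gamma k$ and $2^{z/\eta(z)}\le\nu$, or $z$ is bounded by a computable function of $k$.

\emph{A layered graph.} Repeat bags so that each edge of $G$ is assigned its own bag containing both ends. Replace a vertex $v$ that occurs in bags $i,\dots,j$ by the path $v_i,v'_i,v_{i+1},\dots,v'_{j-1},v_j$. Replace an edge $uv$ assigned to bag $a$ by $u_av_a$. Call the resulting graph $G'$, and call the index of a vertex its layer. An independent set has $j-i+1$ vertices on the path of $v$ only if it takes all the unprimed ones. Otherwise it can use the $j-i$ primed ones instead. So the independence numbers of $G'$ and $G$ differ by the sum of the numbers $j-i$, and it suffices to encode the vertex cover number $\theta$ of $G'$. Edges of $G'$ lie within a layer or between consecutive layers. Each layer has $\OO(p)$ vertices and incident edges.

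\emph{Candidates.} As in the classical reductions~\cite{Karp,DKNS}, create candidates and arcs $v^-\to y_v\to v^+$ for each vertex $v$ of $G'$, and $u^+\to y_{uv}\to v^-$ for each ordered pair of adjacent vertices. Charge the two arcs at $y_v$ to $v$, and the two arcs at $y_{uv}$ to $u$. Each edge $uv$ gives a directed cycle whose arcs are all charged to $u$ or $v$. So every ranking has at least $\theta$ backward arcs.

\emph{Votes.} The out-stars centered at the candidates $v^\pm$ partition the candidates, and so do the in-stars. Each arc belongs to exactly one star. A star centered at $v^\pm$ has the layer of $v$. Group the layers into \emph{bands} of six. Votes 1 and 2 list the out-stars band by band, with the bands in the orders $1,3,2,5,4,\dots$ and $2,1,4,3,\dots$ respectively. Within a band they list the stars in opposite orders. Within a star both put the center first, and they list the leaves in opposite orders. Votes 3 and 4 treat the in-stars in the same way, with the center last.

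Each of these two pairs of votes agrees exactly on the arcs of its stars and on its \emph{far pairs}. These are the pairs whose stars lie at least two bands apart, and they are ordered by band. So the Kemeny score is a known constant plus twice the number of violated agreements. A candidate's two stars are at most one layer apart. Hence two candidates whose out-stars are at least $14$ layers apart are ranked unanimously. Each candidate is therefore incomparable with $\OO(p)$ others, which gives $r_{\max}=\OO(p)$. The windows of $14$ consecutive layers form a path decomposition, which gives $w=\OO(p)$.

\emph{The optimum.} It remains to find a ranking that violates only $\theta$ agreements. Fix a minimum vertex cover, and let $v$ be a vertex of layer $i$. If $v$ is not in the cover, give time $i$ to $v^-$, $y_v$, $v^+$ and all $y_{vu}$. If it is, give time $i-2$ to $v^+$ and all $y_{vu}$, and time $i+2$ to $v^-$ and $y_v$. Sort the candidates by time, breaking ties by type in the order $v^-,y_v,v^+,y_{vu}$. Every arc $y_{uv}\to v^-$ is forward, because $u$ or $v$ is in the cover and their layers differ by at most one. The only backward arcs are the $\theta$ arcs $y_v\to v^+$ with $v$ in the cover. A candidate's time is within $3$ of the layer of each of its stars, whereas the stars of a far pair are at least $7$ layers apart. So no far pair is violated.
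\end{proof}

\section{Concluding Remarks and Future Work}

Small blocking size puts Kemeny rank aggregation in polynomial time, but unless $\XNLP\subseteq\FPT$ it does not give an \FPT{} algorithm, already for three voters. Among monotone parameters of the unanimity order, the only obstacles to an \FPT{} algorithm are large antichains and many long incomparable chains. When a parameter excludes both, every further optimal ranking costs only polynomial time.

We leave three questions open. First, for three votes and a disjoint union of chains we prove \Wone-hardness only. Is that case \XNLP-hard, as it is for four or more votes? Second, Theorem~\ref{thm:range} uses ties, and we do not determine the best dependence on range or unanimity width for three votes. Third, the average Kendall-Tau distance is not a function of the unanimity order, so it lies outside our dichotomy. Is there a similar classification for parameters that depend on all the margins?

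\section*{Ethical Statement}

This work is mathematical and uses no data about people.

\end{document}
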